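\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\VaR}{\mbox{VaR}}
\newcommand{\CVaR}{\mbox{CVaR}}
\newcommand{\mv}{m_{\rm VaR}}
\newcommand{\mub}{m_{\rm UB}}
\newcommand{\mlb}{m_{\rm LB}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\title{On the Number of Linear Programs Needed to Minimize the Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask how many linear programs (LPs) are needed to minimize the
value-at-risk (VaR) globally when at most $q$ scenarios fit in the tail.  Pang and
Leyffer stated a finite termination theorem that presumes strict improvement at every
step.  We show that a descent of at most $q+1$ LPs, which discards scenarios at random
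according to their multipliers, finds the exact minimum with probability at least
$1/\kappa$, where $\kappa$ is an explicit product of at most $q$ ratios of quantiles.
For losses in $[0,1]$, the same descent is $\eps$-optimal with probability at least
$\eps^q$, whatever the numbers of instruments and scenarios.  A deterministic variant
certifies its own accuracy.  Among methods that access the feasible set through LPs,
the first bound is best possible up to a factor $q+2$, and the second up to a constant
factor in $\eps$.  The results are illustrated on a small example.
\end{abstract}

\section{Introduction}

The value-at-risk (VaR) of a portfolio is a quantile of its loss.  Unlike the
conditional value-at-risk (CVaR) of Rockafellar and Uryasev \cite{RU02}, it is not
convex in the portfolio, and its minimization under finitely many scenarios is NP-hard
\cite{BR07}.  Pang and Leyffer \cite{PL04} wrote this problem as a linear program (LP)
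with complementarity constraints and proposed to move from one polyhedral piece of its
feasible region to another.  Their Theorem~3.1 asserts that the global minimum is
reached in finitely many steps, provided that every step strictly decreases the VaR.
It supplies no rule that secures such a decrease, and no bound on the number of LPs
other than the number of pieces.  Later work has produced strong integer programming
methods \cite{BVZ18,PR26,QADW14} and convex approximations \cite{AX18,CJ26,JX22,XA20}
for this problem and for the closely related chance-constrained programs.

Suppose that there are $n$ instruments and $k$ scenarios, of which at most $q$ may
exceed the VaR.  At high confidence levels, $q$ is small even if $n$ and $k$ are large.
The best general bounds known to us come from linear programming with few violated
constraints.  The method of Matou\v{s}ek \cite{Mat95} visits all bases that violate at
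most $q$ constraints; for a nondegenerate problem, a theorem of Clarkson \cite{Cla93}
limits their number to $\binom{q+n+1}{q}$.  Chan \cite{Cha05} gives faster algorithms in
low dimensions, and Chin, Cai, and Neumann \cite{CCN18} analyze a related search tree.
For fixed $q$ these counts grow like $n^q$, and the problem of restoring the feasibility
of a linear system by deleting $q$ inequalities is W[1]-hard in $q$ \cite{BGMM22}.
For approximate solutions, the closest result is that of Diakonikolas, Kane, and
Manurangsi \cite{DKM20} on learning halfspaces with a margin.  With decisions in the
$\ell_1$ ball, bounded data, tolerance $\eps$, and no more than $q$ violations, their
running time is $n^{O(\eps^{-2}\log(q+1))}$ times a polynomial.  This is better than our
bound when $q$ is very large, but it depends on the geometry of the feasible set, and the
degree in $n$ grows with $q$ and $1/\eps$.

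Our goal is to replace the theorem of \cite{PL04} by one that needs no hypothesis on the
iterates and whose LP count involves neither $n$ nor $k$.  The procedure minimizes the
largest loss, discards one scenario drawn from the distribution formed by the optimal
multipliers, and repeats.  To describe the result, let the scenarios be equally likely,
let $V_t(x)$ be the $t$th largest loss of a portfolio $x$ in the feasible set $X$, and
let $x^*$ attain the minimum VaR $\mv = \min_{x \in X} V_{q+1}(x)$.
Theorem~\ref{th:main} shows that one pass of $q+1$ LPs finds $\mv$ {\sl exactly} with
probability at least
\[
\prod_{t=1}^q \, \frac{\min_{x \in X} V_t(x) - \mv}{V_t(x^*) - \mv}.
\]
(A shorter, positive product applies if some numerator vanishes.)  The difficulty of the
problem is thus governed by how far $x^*$ is from being optimal at the higher confidence
levels.  If the losses lie in $[0,1]$, the same pass is $\eps$-optimal with probability
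at least $\eps^q$, for all $\eps \in (0,1]$ at once.  To our knowledge, this is the first
approximation scheme for the problem whose running time is a function of $q$ and $\eps$
times a fixed polynomial.  We then give a deterministic version with a computable lower
bound, and we prove that the two probabilities cannot be substantially improved by any
method that learns about $X$ only by solving LPs.

Discarding constraints one at a time is a familiar heuristic \cite{CG11}.  Rules based
on the size of the multipliers appear in \cite{Cal10,Rei13}, and random removal of active
constraints in \cite{PRC12}.  Bounding the probability that a sequence of weighted random
choices stays inside an unknown optimal set is a standard device for parameterized
algorithms; see, e.g., \cite{BBG00}.  What we add is the global guarantee for sampling
from the multipliers, its deterministic counterpart, and the matching impossibility
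results.

\section{The VaR Minimization Problem}

We use the setting of \cite{PL04}.  Let $X \subset \Re^n$ be a nonempty compact
polyhedron, let $y^1, \ldots, y^k \in \Re^n$ be loss scenarios with positive
probabilities $p_1, \ldots, p_k$, and let $\beta \in (0,1)$.  Call a set $D$ of scenario
indices {\sl admissible} if $\sum_{i \in D} p_i \leq 1-\beta$.  Subsets of admissible
sets are admissible.  Let $q < k$ be the largest size of an admissible set; we assume
$q \geq 1$, since otherwise the problem is a single LP.  For equally likely scenarios,
$q = \lfloor (1-\beta)k \rfloor$.  With $T(x,m) \equiv \{ i : x^Ty^i > m \}$, the two risk
measures are (see \cite{RU02})
\begin{eqnarray*}
\VaR_\beta(x) & \equiv & \min \, \{ \, m \, : \, T(x,m) \mbox{ is admissible} \, \}, \\
\CVaR_\beta(x) & \equiv & \VaR_\beta(x) + \frac{1}{1-\beta} \sum_{i=1}^k p_i \,
( \, x^Ty^i - \VaR_\beta(x) \, )_+ .
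\end{eqnarray*}
We wish to compute $\mv \equiv \min_{x \in X} \VaR_\beta(x)$.  A point $x \in X$ is
{\sl $\eps$-optimal} if $\VaR_\beta(x) \leq \mv + \eps$.  Throughout, $U$ is a number
with $x^Ty^i \leq U$ for all $x \in X$ and all $i$, and $\Delta \equiv U - \mv$.

\subsection{A Formulation by Discarded Scenarios}

For an admissible set $D$, let $v(D)$ be the optimal value of the following LP in the
variables $(m,x)$:
\begin{equation} \label{eq:LPD}
\begin{array}{ll}
\mbox{minimize} & m \\ [5pt]
\mbox{subject to} & x \in X \\ [5pt]
\mbox{and} & x^Ty^i \, \leq \, m, \quad \forall \, i \notin D.
\end{array}
\end{equation}
Fix an optimal portfolio $x^D$ and optimal multipliers $\lambda_i^D$ for the scenario
constraints, and set $\lambda_i^D = 0$ for $i \in D$.  Any choice will do; we make no
nondegeneracy assumption.  By LP duality,
\begin{equation} \label{eq:dual}
\lambda^D \geq 0, \qquad \sum_{i=1}^k \lambda_i^D = 1, \qquad
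\sum_{i=1}^k \lambda_i^D \, x^Ty^i \, \geq \, v(D) \quad \forall \, x \in X.
\end{equation}
The value $v(D)$ does not increase when $D$ is enlarged.  Moreover,
$\VaR_\beta(x^D) \leq v(D)$, and $v(T(x,m)) \leq m$ whenever $x \in X$ and $T(x,m)$ is
admissible.  Hence $\mv$ is attained and equals the least value of $v(D)$ over the
admissible sets.  All our bounds on $\mv$ rest on the following inequality.

\begin{lemma} \label{lm:basic} \rm
For every admissible $D$, every $x \in X$, and every $m \in \Re$,
\[
\sum_{j \in T(x,m) \setminus D} \lambda_j^D \, ( \, x^Ty^j - m \, ) \, \geq \, v(D) - m .
\]
\end{lemma}

\noindent {\bf Proof.}  By (\ref{eq:dual}), the inequality holds when the sum runs over
all $j$.  The omitted terms are zero for $j \in D$ and nonpositive for
$j \notin T(x,m)$.  \hfill $\Box$

\subsection{A Condition Number}

For $t = 1, \ldots, q$, define the {\sl gaps}
\[
g_t \, \equiv \, \min \, \{ \, v(D) \, : \, D \mbox{ is admissible and } |D| < t \, \} - \mv ,
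\]
which satisfy $g_1 \geq \cdots \geq g_q \geq 0$.  For equally likely scenarios,
$g_t = \min_{x \in X} V_t(x) - \mv$.  Let $x^*$ be any global minimizer of the VaR, and
put $S \equiv T(x^*,\mv)$ and $s \equiv |S| \leq q$.  The {\sl excesses} of $x^*$ are the
positive numbers $e_i \equiv (x^*)^Ty^i - \mv$, $i \in S$; in decreasing order they are
written $e_{[1]} \geq \cdots \geq e_{[s]}$.  For $\eps \geq 0$, let
\begin{equation} \label{eq:kappa}
\kappa_\eps \, \equiv \, \prod_{t=1}^s \, \frac{\max(e_{[t]},\eps)}{\max(g_t,\eps)} .
\end{equation}
Empty products equal one, and an expression with a zero denominator is read as $\infty$.
Discarding the $t-1$ worst scenarios of $x^*$ shows that $g_t \leq e_{[t]}$, so every
factor in (\ref{eq:kappa}) is at least one.  The results below hold for every choice of
$x^*$, and therefore for the most favorable one.

\begin{proposition} \label{pr:kappa} \rm
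The condition number has the following properties.
\begin{description}
\item[\rm (a)] If $x^*$ has the smallest $s$ among the global minimizers, then
$\kappa_0 < \infty$.
\item[\rm (b)] For $\eps > 0$, we have
$\kappa_\eps \leq \prod_{i \in S} \max(1, e_i/\eps) \leq \max(1,\Delta/\eps)^q$.
\item[\rm (c)] For $\eps > 0$ and equally likely scenarios,
\[
\kappa_\eps \, \leq \, \prod_{i \in S} \left( 1 + \frac{e_i}{\eps} \right) \, \leq \,
\left( 1 + \frac{\CVaR_\beta(x^*) - \VaR_\beta(x^*)}{\eps} \right)^{(1-\beta)k} .
\]
\end{description}
\end{proposition}

\noindent {\bf Proof.}  If $s \geq 1$ and $g_s = 0$, some admissible $D$ with $|D| < s$
has $v(D) = \mv$.  Then $x^D$ is a global minimizer with $T(x^D,\mv) \subseteq D$, so $s$
was not smallest.  This proves (a).  Part (b) and the first inequality in (c) follow by
replacing each denominator in (\ref{eq:kappa}) by $\eps$ and noting that
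$e_i \leq \Delta$.  Finally, let $a \equiv (1-\beta)k \geq s$.  Jensen's inequality, with
weight $1/a$ on each point $1 + e_i/\eps$ and the remaining weight on the point $1$, gives
\[
\frac{1}{a} \sum_{i \in S} \log \left( 1 + \frac{e_i}{\eps} \right) \, \leq \,
\log \left( 1 + \frac{1}{a\eps} \sum_{i \in S} e_i \right).
\]
Since $a^{-1} \sum_{i \in S} e_i = \CVaR_\beta(x^*) - \VaR_\beta(x^*)$, part (c) follows.
\hfill $\Box$

\section{Upper Bounds} \label{sec:upper}

Every admissible set $D$ yields the upper bound $v(D)$ for $\mv$.  In this section, we
use the multipliers to choose these sets, first at random and then deterministically.

\subsection{Randomized LP Upper Bounds}

A {\sl pass} starts from $D = \emptyset$ and repeats the following step.  Solve
(\ref{eq:LPD}) and draw an index $j$ with probability $\lambda_j^D$.  If $D \cup \{j\}$
is admissible, it replaces $D$; otherwise the pass stops and returns $x^D$.  A pass
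solves at most $q+1$ LPs, and their values are nonincreasing.  It makes no use of $\eps$,
$U$, or the gaps.  The following is our main result.

\begin{theorem} \label{th:main} \rm
For every $\eps \geq 0$, a pass returns an $\eps$-optimal portfolio with probability at
least $1/\kappa_\eps$.  Consequently, on every instance, independent passes produce an
exact global minimizer after finitely many LPs with probability one, and the expected
number of these LPs is at most $(q+1)\kappa_0$.  For $0 < \eps \leq \Delta$, the expected
number of LPs until an $\eps$-optimal portfolio is produced is at most
$(q+1)(\Delta/\eps)^q$.
\end{theorem}

\noindent {\bf Proof.}  We may assume $\kappa_\eps < \infty$.  Write
$\hat g_t \equiv \max(g_t,\eps) > 0$ for $t \leq s$ and
$\hat e_i \equiv \max(e_i,\eps)$ for $i \in S$.  For $D \subseteq S$, let $P(D)$ be the
probability that a pass continued from $D$ ends at a set of value at most $\mv + \eps$.
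We prove by downward induction on $|D|$ that
\begin{equation} \label{eq:induction}
P(D) \, \geq \, \phi(D) \, \equiv \,
\prod_{t=|D|+1}^s \hat g_t \; \Big/ \prod_{i \in S \setminus D} \hat e_i .
\end{equation}

Suppose first that $v(D) \leq \mv + \eps$, as is the case for $D = S$.  Then $P(D) = 1$.
Also $g_t \leq \eps$ for $t > |D|$, so each of the $s - |D|$ factors in the numerator of
$\phi(D)$ equals $\eps$.  Each of the $s - |D|$ factors in the denominator is at least
$\eps$.  Hence $\phi(D) \leq 1$.

Suppose next that $v(D) > \mv + \eps$, and let $t \equiv |D| + 1 \leq s$.  Then
$v(D) - \mv \geq \hat g_t$.  For $j \in S \setminus D$, the set $D \cup \{j\}$ is
admissible and $\phi(D \cup \{j\}) = \phi(D) \, \hat e_j / \hat g_t$.  The induction
hypothesis and Lemma~\ref{lm:basic}, applied to $(x^*,\mv)$, give
\[
P(D) \, \geq \sum_{j \in S \setminus D} \lambda_j^D \, P(D \cup \{j\})
\, \geq \, \frac{\phi(D)}{\hat g_t} \sum_{j \in S \setminus D} \lambda_j^D \, e_j
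\, \geq \, \phi(D) \, \frac{v(D) - \mv}{\hat g_t} \, \geq \, \phi(D).
\]
This proves (\ref{eq:induction}), and $\phi(\emptyset) = 1/\kappa_\eps$.  The number of
passes up to the first success is geometric with mean at most $\kappa_\eps$, so the other
assertions follow from parts (a) and (b) of Proposition~\ref{pr:kappa}.  \hfill $\Box$

\gap

With rational data and basic optimal solutions, a pass takes expected polynomial time.
In an important special case, the range $\Delta$ disappears from the bound.  Suppose that
$-x^Ty^i$ is the terminal wealth of a portfolio without short positions, so that all
losses are nonpositive.

\begin{corollary} \label{co:relative} \rm
If $x^Ty^i \leq 0$ for all $x \in X$ and all $i$, then for every $\delta \in (0,1)$, a
pass returns a portfolio $x$ with $\VaR_\beta(x) \leq (1-\delta) \, \mv$ with probability
at least $\delta^q$.
\end{corollary}

\noindent {\bf Proof.}  If $\mv = 0$, every portfolio qualifies.  Otherwise take $U = 0$
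and $\eps = \delta \, |\mv| = \delta \Delta$ in Theorem~\ref{th:main} and
Proposition~\ref{pr:kappa}(b).  \hfill $\Box$

\gap

The corollary applies to the covering LP with violations \cite{QADW14}, in which $c^Tz$
is minimized over the vectors $z \geq 0$ satisfying all but $q$ of the $k$ inequalities
$z^Ta^i \geq 1$, where $c > 0$ and $a^i \geq 0$.  Take $X = \{ x \geq 0 : c^Tx = 1 \}$,
$y^i = -a^i$, $p_i = 1/k$, and $\beta = 1 - q/k$.  If the covering problem is feasible,
its optimal cost is $1/|\mv|$, and a point $x \in X$ with negative VaR gives the feasible
vector $x/|\VaR_\beta(x)|$.  Thus, for any $\eta > 0$, the optimal cost is approximated
within the factor $1+\eta$ after at most $(1+1/\eta)^q$ passes on average, with no
additional violation.  By comparison, the polynomial-time methods in \cite{AX18,JX22}
guarantee the factor $q+1$, and the one in \cite{XA20} allows more than $q$ violations.

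\subsection{Deterministic LP Upper Bounds} \label{subsec:deterministic}

Instead of sampling, we can compute the probabilities with which the sets are reached
and keep only the most likely ones, as in a beam search.  Fix an integer $W \geq 1$, the
{\sl width}.  Let ${\cal K}_0 \equiv \{\emptyset\}$ and $w(\emptyset) \equiv 1$.  For
$t = 1, \ldots, q$, the candidates at level $t$ are the admissible sets $D \cup \{j\}$
with $D \in {\cal K}_{t-1}$ and $\lambda_j^D > 0$.  A candidate $E$ receives the weight
\begin{equation} \label{eq:weights}
w(E) \, \equiv \sum_{j \in E \, : \, E \setminus \{j\} \in {\cal K}_{t-1}}
w(E \setminus \{j\}) \, \lambda_j^{E \setminus \{j\}} .
\end{equation}
The $W$ heaviest candidates (all of them, if there are fewer) are {\sl retained} and form
${\cal K}_t$; the others are {\sl rejected}.  We solve (\ref{eq:LPD}) for each retained
set, which makes at most $1 + qW$ LPs, and let $\mub$ be the least value found.

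By induction, the weights at any level sum to at most one.  A rejected set is no heavier
than any of the $W$ sets retained at its level, so
\begin{equation} \label{eq:light}
w(E) \, \leq \, \frac{1}{W+1} \quad \mbox{for every rejected } E.
\end{equation}
The next lemma shows that the search can miss a better portfolio only by rejecting
substantial weight inside the tail of that portfolio.

\begin{lemma} \label{lm:flow} \rm
Let $x \in X$ and $m < \mub$ be such that $T \equiv T(x,m)$ is admissible.  Let
$\gamma_1, \ldots, \gamma_{|T|}$ be positive numbers such that
$v(D) - m \geq \gamma_{|D|+1}$ for every retained $D \subsetneq T$.  Then
\[
\sum_{E \subseteq T, \; E \; {\rm rejected}} w(E) \, h(E) \, \geq \, 1,
\qquad \mbox{where} \quad
h(E) \, \equiv \, \frac{\prod_{i \in E} ( x^Ty^i - m )}{\gamma_1 \cdots \gamma_{|E|}} .
\]
\end{lemma}

\noindent {\bf Proof.}  Let $A_t$ and $B_t$ be the sums of $w(E)h(E)$ over the retained
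and the rejected $t$-element subsets of $T$, respectively.  Since $v(T) \leq m < \mub$,
the set $T$ is not retained.  Thus $T \neq \emptyset$ and $A_{|T|} = 0$, while $A_0 = 1$.
All subsets of $T$ are admissible, so for $1 \leq t \leq |T|$, (\ref{eq:weights}) and
Lemma~\ref{lm:basic} yield
\[
A_t + B_t \, = \sum_{D \in {\cal K}_{t-1}, \; D \subseteq T} w(D) \, h(D)
\sum_{j \in T \setminus D} \lambda_j^D \, \frac{x^Ty^j - m}{\gamma_t} \, \geq \, A_{t-1} .
\]
Summing over $t$ gives $B_1 + \cdots + B_{|T|} \geq 1$.  \hfill $\Box$

\begin{theorem} \label{th:deterministic} \rm
Let $\eps \geq 0$.  We have $\mub \leq \mv + \eps$ whenever
\[
W \, \geq \, K_\eps \, \equiv \, \sum_{E \subseteq S} \,
\frac{\prod_{i \in E} e_i}{\prod_{t=1}^{|E|} \max(g_t,\eps)} .
\]
Moreover, $K_\eps \leq 2^s \kappa_\eps$, and for $\eps > 0$ also
$K_\eps \leq \prod_{i \in S} (1 + e_i/\eps) \leq (1 + \Delta/\eps)^q$.
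\end{theorem}

\noindent {\bf Proof.}  If $\mub > \mv + \eps$, then Lemma~\ref{lm:flow} applies with
$x = x^*$, $m = \mv$, and $\gamma_t = \max(g_t,\eps)$.  Together with (\ref{eq:light}) it
gives $1 \leq K_\eps/(W+1)$, a contradiction.  The term of $K_\eps$ that belongs to $E$
is at most the product of the first $|E|$ factors in (\ref{eq:kappa}), hence at most
$\kappa_\eps$.  For $\eps > 0$ it is also at most $\prod_{i \in E} (e_i/\eps)$.  Summing
over $E$ proves the two estimates.  \hfill $\Box$

\section{Verifying Optimality by Lower Bounds} \label{sec:lower}

The numbers $\kappa_\eps$ and $K_\eps$ are not known in advance, so a stopping rule is
needed.  Given $U$, the search of Subsection~\ref{subsec:deterministic} provides one at
the cost of no further LP.  For $t = 1, \ldots, q$, let $\mu_t$ be the least value $v(D)$
among the retained sets with $|D| < t$.  Then
\begin{equation} \label{eq:mu}
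\max ( \, \mub, \, \mv + g_t \, ) \, \leq \, \mu_t \, \leq \, U .
\end{equation}
Let $\omega_t$ be the sum of the $\binom{q}{t}$ largest weights rejected at level $t$
(of all of them, if there are fewer).  For $m < \mub$, define
\[
\Psi(m) \, \equiv \, \sum_{t=1}^q \, \omega_t \, \prod_{u=1}^t \frac{U-m}{\mu_u - m},
\]
and let $\mlb \equiv \sup \{ m < \mub : \Psi(m) < 1 \}$, with $\sup \emptyset = -\infty$.
By (\ref{eq:mu}), each ratio in $\Psi$ is nondecreasing in $m$, so $\mlb$ is found by a
one-dimensional search.

\begin{theorem} \label{th:certificate} \rm
For every width, $\mlb \leq \mv \leq \mub$.  For $\eps \geq 0$, we have
$\mub - \mlb \leq \eps$ whenever
\[
W \, \geq \, L_\eps \, \equiv \, \prod_{t=1}^q
\left( 1 + \frac{\Delta + \eps}{\max(g_t,\eps)} \right).
\]
In particular, for $\eps > 0$, any width $W \geq (2 + \Delta/\eps)^q$ suffices.
\end{theorem}

\noindent {\bf Proof.}  Suppose that $\mv \leq m < \mub$.  The set $T(x^*,m)$ is
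admissible, so it has at most $\binom{q}{t}$ subsets of size $t$.  Lemma~\ref{lm:flow},
with $x = x^*$ and $\gamma_t = \mu_t - m$, therefore gives $\Psi(m) \geq 1$.  This proves
$\mlb \leq \mv$.

Now let $W \geq L_\eps$.  The numbers $\rho_t \equiv (\Delta+\eps)/\max(g_t,\eps)$ are
nondecreasing in $t$, and $e_i \leq \Delta$.  Hence
\[
K_\eps \, \leq \, \sum_{t=0}^q \binom{q}{t} \rho_1 \cdots \rho_t
\, \leq \, \prod_{t=1}^q ( 1 + \rho_t ) \, = \, L_\eps .
\]
By Theorem~\ref{th:deterministic}, $m' \equiv \mub - \eps$ lies in $[\mv - \eps, \mv]$.
Thus $U - m' \leq \Delta + \eps$, and (\ref{eq:mu}) gives
$\mu_t - m' \geq \max(g_t,\eps) > 0$.  It follows that $(U-m)/(\mu_t - m) \leq \rho_t$
for all $m < m'$.  By (\ref{eq:light}), $\omega_t \leq \binom{q}{t}/(W+1)$, so
$\Psi(m) \leq L_\eps/(W+1) < 1$ for all such $m$.  Therefore $\mlb \geq m'$.
\hfill $\Box$

\gap

Running the search with $W = 1, 2, 4, \ldots$ until $\mub - \mlb \leq \eps$ thus produces
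a certified answer after at most $4(q+1)L_\eps$ LPs.  With $\eps = 0$, the certificate is
one of exact global optimality.  The doubling terminates even when $L_0 = \infty$, because
for $W \geq 2^k$ nothing is rejected and $\Psi$ vanishes.

To keep the numbers short, each weight may be rounded up to a multiple of $1/(qkW)$ as it
is computed.  Lemma~\ref{lm:flow} remains valid.  Since a level has at most $kW$
candidates, its total weight stays at most two, and Theorems~\ref{th:deterministic}
and~\ref{th:certificate} hold with the required widths doubled.

\section{Sharpness of the LP Counts} \label{sec:sharp}

One may hope that larger LPs, stronger cuts, or better branching rules would reduce the
counts in Theorem~\ref{th:main}.  In this section, we show that in the worst case there
is little to gain.  No complexity-theoretic hypothesis is used.

\subsection{LP-Based Methods}

An {\sl LP-based method} is given the scenarios, their probabilities, and $\beta$, and it
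learns about $X$ by submitting to a solver problems of the form
\begin{equation} \label{eq:query}
\begin{array}{ll}
\mbox{minimize} & c^Tx + d^T\xi \\ [5pt]
\mbox{subject to} & (x,\xi) \in Q \quad \mbox{and} \quad x \in X.
\end{array}
\end{equation}
Here $Q$ is a polyhedron of the method's choice, with any number of constraints and of
auxiliary variables $\xi$.  If (\ref{eq:query}) is unbounded, the solver returns a
feasible half-line that shows this.  Otherwise it returns an optimal solution or reports
infeasibility, and it supplies a dual certificate.  The certificate consists of
multipliers for the constraints of $Q$ and of one inequality $a^Tx \leq \alpha$, valid on
$X$, which is the combination of the constraints of $X$ with their multipliers.  The
method may be adaptive and randomized, may compute without limit between LPs, and must
accept any correct answers.  Our procedures are of this type, and the restrictions and
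relaxations used in the branch-and-cut scheme of \cite{PL04} all have the form
(\ref{eq:query}).

Let $F \subset \Re^n$ be a finite set with at least two points.  Let $X_0$ be the polytope
of the convex combinations of $F$ in which no coefficient exceeds $1/2$.  For $z \in F$,
let $X_z$ be the convex hull of $X_0 \cup \{z\}$.  The following midpoint argument is
modeled on the hiding sets of Kaibel and Weltge \cite{KW15}.

\begin{lemma} \label{lm:hiding} \rm
Suppose that $\VaR_\beta(x) > \tau$ for all $x \in X_0$.  For every LP-based method that
solves at most $N$ LPs, there are a point $z \in F$ and a correct solver for $X = X_z$
such that the method returns a point of $X_z$ with VaR at most $\tau$ with probability
at most $(N+1)/|F|$.
\end{lemma}

\noindent {\bf Proof.}  The midpoint of two distinct points of $F$ lies in $X_0$.  Hence
an inequality valid on $X_0$ is violated by at most one point of $F$.  It follows that a
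point $x \notin X_0$ lies in at most one of the sets $X_z$: if $x \in X_z$, an inequality
separating $x$ from $X_0$ must be violated by $z$.

Fix a correct solver for $X_0$.  An answer of this solver is also correct for $X_z$ if it
reports unboundedness or if $z$ satisfies its inequality.  Indeed, primal feasible points
remain feasible because $X_0 \subseteq X_z$, and in the second case the inequality is
valid on $X_z$.  Let the solver for $X_z$ repeat the answer for $X_0$ in these cases and
give any correct answer in the others.

Fix the random choices of the method and run it, for at most $N$ LPs, with the solver for
$X_0$.  For all but at most $N$ points $z$, the run on $X_z$ is identical to this one and
has the same output.  If that output has VaR at most $\tau$, it is outside $X_0$, and so
it is feasible for at most one $z$.  The method therefore succeeds for at most $N+1$
points of $F$.  Averaging over the random choices completes the proof.  \hfill $\Box$

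\subsection{Exact Minimization}

We first show that $\kappa_0$ gives the right count for every profile of excesses and
gaps whose ratios are integers.

\begin{theorem} \label{th:sharp exact} \rm
Let $\bar e_1 \geq \cdots \geq \bar e_q > 0$ and $\bar g_1 \geq \cdots \geq \bar g_q > 0$
be such that the ratios $b_t \equiv \bar e_t/\bar g_t$ are integers, not all equal to one.
For every LP-based method that solves at most $N$ LPs, there are an instance and a correct
solver with the following properties.  The scenarios are equally likely, the global
minimizer is unique, $e_{[t]} = \bar e_t$ and $g_t = \bar g_t$ for $t = 1, \ldots, q$, and
the method finds the minimizer with probability at most $(N+1)/\kappa_0$.
\end{theorem}

\noindent {\bf Proof.}  Let $n = k = b_1 + \cdots + b_q > q$.  Index the coordinates by
the pairs $(h,a)$ with $1 \leq h \leq q$ and $1 \leq a \leq b_h$, and call those with the
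same $h$ a block.  Take the unit vectors as equally likely scenarios and let
$\beta = 1 - q/k$, so that $\VaR_\beta(x)$ is the $(q+1)$st largest coordinate of $x$.
For a word $\sigma = (\sigma_1, \ldots, \sigma_q)$ with $1 \leq \sigma_h \leq b_h$, let
$z^\sigma$ have the entry $\bar e_h$ at $(h,\sigma_h)$ for each $h$, and zeros elsewhere.
Let $F$ consist of these $b_1 \cdots b_q$ points.

Each point of $F$ has VaR zero.  A convex combination that involves two or more of them
has more than $q$ positive coordinates and hence positive VaR.  So Lemma~\ref{lm:hiding}
applies with $\tau = 0$.  For $z = z^\sigma$, the unique minimizer on $X_z$ is $z$ itself,
and its excesses are the $\bar e_t$.

It remains to find the gaps on $X_z$.  A set $D$ with $|D| < t$ misses some block
$h \leq t$.  The coordinates of that block sum to $\bar e_h$, so
$v(D) \geq \bar g_h \geq \bar g_t$.  Conversely, average the points $z^{\sigma'}$ over all
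words $\sigma'$ that agree with $\sigma$ in the first $t-1$ places.  The result equals $z$
or lies in $X_0$, so it is feasible.  After the coordinates $(h,\sigma_h)$, $h < t$, are
discarded, its largest coordinate is $\bar g_t$.  Thus $g_t = \bar g_t$ and
$\kappa_0 = |F|$.  \hfill $\Box$

\gap

On these instances, a method allowed the $q+1$ LPs of one pass can improve on the
guarantee of Theorem~\ref{th:main} by a factor of at most $q+2$.  The same lemma explains
why a quantity such as $\kappa_0$ has to enter.  In terms of $n$ and $q$ alone, the
binomial count quoted in the introduction is already best possible, apart from polynomial
factors.

\begin{proposition} \label{pr:dimension} \rm
Let $n \geq 3$ and $q \geq 1$.  For every LP-based method that solves at most $N$ LPs,
there are an instance with these parameters and a correct solver for which the method
finds a global minimizer with probability at most $(N+1)/\binom{q+n-2}{q}$.
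\end{proposition}

\noindent {\bf Proof.}  Let $F$ consist of the $\binom{q+n-2}{q}$ points
$(a_1^2, \ldots, a_{n-1}^2, 1)$, where the $a_j$ are nonnegative integers with sum $q$.
Take equally likely scenarios with losses $x_j - l^2 x_n$ for $1 \leq j < n$ and
$l = 0, \ldots, q$, and let $\beta = 1 - q/k$.  A point $x$ in the convex hull of $F$ has
exactly $\sum_{j<n} \lceil \sqrt{x_j} \, \rceil$ positive losses.  This number is $q$ on
$F$.  On $X_0$ it exceeds $q$, by the strict concavity of the square root.  Hence the VaR
is nonpositive on $F$ and positive on $X_0$, and Lemma~\ref{lm:hiding} applies with
$\tau = 0$.  \hfill $\Box$

\subsection{Approximate Minimization}

The set of all words is of no use when $\eps$ is fixed and $q$ is large.  If we average
the words that differ from a given one in a single place, we obtain a point of $X_0$ whose
VaR is of order at most $1/q$.  We need a subset of the words that excludes such averages
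and loses only a constant factor per block.  We write each letter in binary and restrict
each binary digit by its own code, in the manner of the multilevel Construction~C of Leech
and Sloane \cite{LS71}.

\begin{theorem} \label{th:sharp approx} \rm
Let $q \geq 1$ and $0 < \eps \leq 1/3200$.  For every LP-based method that solves at most
$N$ LPs, there are an instance with equally likely scenarios, all losses in $[0,1]$, and
$(1-\beta)k = q$, and a correct solver, for which the method returns an $\eps$-optimal
portfolio with probability at most $(N+1)(3200 \, \eps)^q$.
\end{theorem}

\noindent {\bf Proof.}  Choose $b = 2^r$ with $1/(80\eps) < b \leq 1/(40\eps)$.  We use the
scenarios and the points $z^\sigma$ from the proof of Theorem~\ref{th:sharp exact}, with
$b_h = b$ and $\bar e_h = 1$ for all $h$.  Identify the $b$ letters with the binary columns
of length $r$, so that a word is an $r \times q$ binary matrix.

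For $u = 1, \ldots, r$, put $\theta_u \equiv 2^{-u/2}/4$, and let $C_u$ be a maximal
subset of $\{0,1\}^q$ in which any two elements differ in more than $\theta_u q$ places.
For $0 < \theta < 1$, a Hamming ball of radius $\theta q$ has size
\[
\sum_{j \leq \theta q} \binom{q}{j} \, \leq \, \theta^{-\theta q} (1+\theta)^q
\, \leq \, ({\rm e}/\theta)^{\theta q} \, \leq \, 2^{2q\sqrt{\theta}} ,
\]
where the last step uses $\ln({\rm e}/\theta) \leq 2/\sqrt{{\rm e}\theta}$ and
$\sqrt{\rm e} \, \ln 2 > 1$.  By maximality, the balls of radius $\theta_u q$ around the
elements of $C_u$ cover $\{0,1\}^q$.  Hence $\log_2 |C_u| \geq q(1 - 2^{-u/4})$; this is
the Gilbert--Varshamov argument.  Let $F$ consist of the points $z^\sigma$ such that row
$u$ of $\sigma$ belongs to $C_u$ for every $u$.  Since
$\sum_{u \geq 1} 2^{-u/4} < 5.3 < \log_2 40$, we have
\[
|F| \, \geq \, (b/40)^q \, > \, (3200 \, \eps)^{-q} \, \geq \, 1 .
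\]
The minimum VaR on every $X_z$ is zero.  By Lemma~\ref{lm:hiding}, it suffices to show that
$\VaR_\beta(x) > \eps$ on $X_0$.

Suppose to the contrary that a convex combination $x = \sum_\sigma \pi_\sigma z^\sigma$ of
$F$, with all $\pi_\sigma \leq 1/2$, has at most $q$ coordinates above $\eps$.  Each block
sums to one and $b\eps < 1$, so each block $h$ has exactly one such coordinate, say
$(h,d_h)$.  Draw two words $\sigma$ and $\sigma'$ independently from $\pi$.  Then
\begin{equation} \label{eq:differ}
\Pr ( \sigma \neq \sigma' ) \, = \, 1 - \sum_\sigma \pi_\sigma^2 \, \geq \, \frac12 ,
\end{equation}
and $\Pr(\sigma'_h = a) = x_{(h,a)} \leq \eps$ for every letter $a \neq d_h$.

Let $G_{h,u}$ be the event that the columns $\sigma_h$ and $\sigma'_h$ agree in their first
$u-1$ entries and differ in entry $u$.  On this event, at least one of the two columns is
not $d_h$.  Given $\sigma$, the event confines $\sigma'_h$ to a set of $2^{r-u}$ letters.
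By symmetry and independence,
\[
\Pr(G_{h,u}) \, \leq \, 2 \, \Pr ( \, G_{h,u} \mbox{ and } \sigma'_h \neq d_h \, )
\, \leq \, 2 \cdot 2^{r-u} \eps .
\]
If $\sigma \neq \sigma'$ and $u$ is the first row in which they differ, then these two rows
are distinct elements of $C_u$, so $G_{h,u}$ occurs for more than $\theta_u q$ values of
$h$.  Markov's inequality now gives
\[
\Pr ( \sigma \neq \sigma' ) \, \leq \, \sum_{u=1}^r \frac{1}{\theta_u q}
\sum_{h=1}^q \Pr(G_{h,u}) \, \leq \, 8 \, b \eps \sum_{u=1}^r 2^{-u/2}
\, < \, 20 \, b \eps \, \leq \, \frac12 ,
\]
which contradicts (\ref{eq:differ}).  \hfill $\Box$

\gap

For losses in $[0,1]$ and $\eps \leq 1/3200$, the number of LPs that an LP-based method
needs in the worst case, in order to be $\eps$-optimal with probability $1/2$, therefore
lies between
\[
{\textstyle \frac12} \, (3200 \, \eps)^{-q} - 1 \qquad \mbox{and} \qquad
(q+1) \, \lceil \eps^{-q} \rceil .
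\]
We have not tried to optimize the constant.  The polytopes $X_z$ need not have short
descriptions, and the results of this section do not bound the running time of algorithms
that exploit an explicit description of $X$.

\section{Numerical Example}

We take the example of \cite[Section~5]{PL04}, which can be worked by hand.  It has
$\beta = 0.9$ and 27 equally likely scenarios, namely the elements of
$\{5,0,-6\} \times \{7,0,-5\} \times \{2,0,-5\}$, so that $q = 2$.  Its feasible set can be
written as
\[
X \, = \, \{ \, x \in \Re^3_+ \, : \, x_1 + x_2 + x_3 = 1, \ 3x_1 + 5x_3 \leq 1.7 \, \} .
\]
The relevant scenarios are $y^1 = (5,7,2)$, $y^2 = (5,7,0)$, $y^3 = (5,7,-5)$,
$y^4 = (5,0,2)$, and $y^{10} = (0,7,2)$; every other one is componentwise at most $y^4$ or
$y^{10}$.  One possible pass is the following.
\[
\begin{array}{c|c|c|c}
D & v(D) & x^D & \mbox{nonzero multipliers} \\ \hline
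\emptyset & 53/10 & (0,33,17)/50 & \lambda_1 = 4/5, \ \lambda_{10} = 1/5 \\
\{1\} & 1507/310 & (34,191,85)/310 & \lambda_2 = 20/31, \ \lambda_{10} = 11/31 \\
\{1,2\} & 981/230 & (119,256,85)/460 & \lambda_3 = 10/23, \ \lambda_{10} = 13/23
\end{array}
\]
To check (\ref{eq:dual}), note that on $X$ the weighted loss equals $7 - c(3x_1 + 5x_3)$
with $c = 1$, $39/31$, and $37/23$, respectively.  Every admissible set other than
$\{1,2\}$ leaves scenario 1 or 2 in place, and both have loss at least $4.62$ on $X$.
Hence $\mv = 981/230 \approx 4.2652$, the value reported in \cite{PL04}.

The excesses are $119/92$ and $85/92$, and the gaps are $119/115$ and $425/713$.  Thus
$\kappa_0 = (5/4)(31/20) = 31/16$.  With the multipliers in the table, a pass ends at
$\{1,2\}$ with probability $(4/5)(20/31) = 16/31$, so (\ref{eq:induction}) holds with
equality at $D = \emptyset$.  The first LP also admits the multiplier $\lambda_1 = 1$.  With
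that choice, the search of width two retains $\emptyset$, $\{1\}$, $\{1,2\}$, and
$\{1,10\}$ and rejects nothing, so four LPs both find and certify the minimum.

\section{Conclusion}

We have shown that sampling from the multipliers turns scenario removal into a global
method for minimizing the VaR.  Its expected number of LPs is at most $(q+1)\kappa_0$ for
the exact problem and $(q+1)(\Delta/\eps)^q$ for accuracy $\eps \leq \Delta$, and both
counts are sharp in the sense of Section~\ref{sec:sharp}.  The bounds of
Sections~\ref{sec:upper} and~\ref{sec:lower} use linearity only through (\ref{eq:dual}).
By the minimax theorem, they carry over to continuous convex losses on a compact convex
set, with convex programs in place of LPs.

Some questions remain.  Our deterministic search may lose a factor $2^q$ against the
randomized one, and we do not know whether this can be avoided with polynomial work per LP.
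The number $\kappa_0$ is large when the last gaps are small, and enumerating bases is then
preferable if $n$ is small and an exact answer is required.  Finally, we have not tested the
procedures on market data, where the size of $\kappa_0$ would decide their practical value.

\end{document}
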